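# Sharp scaling laws for the generator of fractional neural attention on finite token sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional neural attention (FNA) couples tokens through a power of their distance. Its generator is known to be a density-weighted fractional Laplacian of order $\alpha$ when the tokens are Euclidean and their number is sent to infinity before the bandwidth $\varepsilon$ is sent to zero. Here we determine when the attention matrix of $n$ independent tokens has this generator, on $\mathbb R^d$ and on closed manifolds, for every $\alpha\in(0,2)$. Repeated attention follows the predicted semigroup if and only if $n\varepsilon^{d/\alpha}\to\infty$, and at smaller bandwidths it follows another explicit fractional semigroup. These results hold uniformly in the number of steps and require no smoothness. On $\mathbb R^d$, convergence of the spectrum is equivalent to a stronger condition, set by the outermost tokens, which for Gaussian mixtures reads $n\varepsilon^{d/\alpha}\gg(\log n)^{(d+\alpha)/2}$. On closed manifolds with $d\ge2$ and $1<\alpha<2$, we find the exact order of the eigenvalue error at every bandwidth. The optimal bandwidth is $\varepsilon\asymp n^{-\alpha/(d+2-\alpha)}$.

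---

A row-normalized attention matrix is the transition matrix of a random walk on the tokens. For Gaussian scores, small-bandwidth limits connect this walk to local diffusion [2, 3]. Qu, Ly and Gong [1] introduced fractional neural attention (FNA), which uses the power-law scores of fractional diffusion maps [4] so that the walk makes jumps on all scales. Their main theorem identifies the generator of FNA for a strictly positive Schwartz token density on $\mathbb R^d$. It gives convergence in $L^2_{\rm loc}$, without a rate, for each smooth compactly supported test function.

That theorem concerns an integral operator, whereas the spectral gaps and diffusion maps used to interpret FNA belong to a finite matrix. The matrix contains the attention of each token to itself, and it is sensitive to individual remote tokens. The integral operator sees neither effect. Two questions are accordingly left open in ref. [1]: how to extend the generator to the sphere, and how the bandwidth should scale with the sequence length.

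In this study, we answer both questions for independently sampled tokens. We first extend the operator limit to closed manifolds, with a rate. We then identify the generator of the finite matrix along every sequence of bandwidths tending to zero. The possible limits form a one-parameter family, with the generator of ref. [1] at one end. Finally, we give a necessary and sufficient condition for convergence of the Euclidean spectrum, and matching upper and lower error bounds on closed manifolds.

## Theoretical framework of finite-token FNA

We set up the attention matrix and its possible limits, and then pass from the integral operator to repeated attention and to the spectrum. All proofs are given in "Methods".

### Attention matrix and limiting generators.

Let $\mathcal M$ be $\mathbb R^d$ or a closed connected smooth Riemannian manifold of dimension $d$, with geodesic distance $r$. The tokens $x_1,\dots,x_n$ are independent with law $\mu=\rho\,\mathrm{dvol}$, where $\rho$ is bounded. Fix $\alpha\in(0,2)$, and write $p=d+\alpha$, $h=\varepsilon^{1/\alpha}$ and $r_{ij}=r(x_i,x_j)$. As in ref. [1], we take tied orthogonal query and key projections, so that
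$$
C_{ij}=(1+r_{ij}/h)^{-p},\qquad D_i=\sum_{j=1}^nC_{ij},\qquad A_{ij}=C_{ij}/D_i. \tag{1}
$$
The eigenvalues of $\mathbf A$ are $1=\eta_0>\eta_1\ge\eta_2\ge\cdots$. The bandwidth $\varepsilon=\varepsilon_n$ is any deterministic sequence tending to zero. Define
$$
N=nh^d,\qquad \theta_n=\frac N{1+N},\qquad \tau=\theta_n\varepsilon .
$$
Here $N$ measures the number of tokens within distance $h$ of a query, and $\tau$ is the time that elapses in one attention step.

Put $c_0=\int_{\mathbb R^d}(1+|z|)^{-p}\mathrm dz$ and $m_\theta=1-\theta+\theta c_0\rho$ for $\theta\in[0,1]$. The limiting generators are
$$
\mathcal H_\theta f=-\frac{Lf}{m_\theta},\qquad Lf(x)=\mathrm{p.v.}\!\int\frac{f(x)-f(y)}{r(x,y)^p}\,\mathrm d\mu(y). \tag{2}
$$
As a self-adjoint operator, $-\mathcal H_\theta$ is defined on $L^2(m_\theta\mu)$ by the form
$$
\mathcal E(u)=\frac12\iint\frac{(u(x)-u(y))^2}{r(x,y)^p}\,\mathrm d\mu(x)\,\mathrm d\mu(y),
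$$
whose domain consists of all $u\in L^2(m_\theta\mu)$ with $\mathcal E(u)<\infty$. We write $\mathcal H=\mathcal H_1$. On $\mathbb R^d$, the singular-integral formula for $(-\Delta)^{\alpha/2}$, with its usual constant $C_{d,\alpha}$, gives
$$
\mathcal Hf=-\tilde c_\alpha\frac{(-\Delta)^{\alpha/2}(f\rho)-f(-\Delta)^{\alpha/2}\rho}{\rho},\qquad \tilde c_\alpha=\frac1{c_0C_{d,\alpha}}.
$$
This is the generator in Theorem 2 of ref. [1].

### Operator limit on manifolds.

The infinite-token attention map is
$$
T_\varepsilon f(x)=\frac{\int(1+r(x,y)/h)^{-p}f(y)\,\mathrm d\mu(y)}{\int(1+r(x,y)/h)^{-p}\,\mathrm d\mu(y)}.
$$

**Theorem 1 (Infinite-token generator).** *Let $\rho$ be positive, bounded and Lipschitz, and let $f\in C_b^2(\mathcal M)$. Uniformly on compact sets,*
$$
\frac{T_\varepsilon f-f}{\varepsilon}=\mathcal Hf+\begin{cases}O\big(h^{\min(\alpha,\,2-\alpha)}\big),&\alpha\ne1,\\ O\big(h\log(1/h)\big),&\alpha=1.\end{cases}
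$$

For uniform tokens on $\mathbb S^d$, the Funk–Hecke formula diagonalizes equation (2). Spherical harmonics of degree $j$ have decay rate
$$
\frac{|\mathbb S^{d-1}|}{c_0}\int_0^\pi\big(1-P_j(\cos s)\big)\,s^{-p}\sin^{d-1}s\,\mathrm ds,
$$
where $P_j$ is the zonal polynomial with $P_j(1)=1$. On the circle, $c_0=2/\alpha$ and the rate is
$$
\tilde c_\alpha j^\alpha-\alpha\int_\pi^\infty(1-\cos js)s^{-1-\alpha}\mathrm ds=\tilde c_\alpha j^\alpha-\pi^{-\alpha}+O(j^{-2}).
$$
This gives the $j^\alpha$ growth reported in ref. [1], together with the correction that separates $\mathcal H$ from the spectral fractional Laplacian.

### Operator limit for finitely many tokens.

We identify a function with its vector of values at the tokens.

**Theorem 2 (Finite-token generator).** *Let $\rho$ be any bounded density and $f$ any bounded measurable function. If $\theta_n\to\theta\in[0,1]$, then*
$$
\sup_{l\ge0}\ \mathbb E\,\frac1n\sum_{i=1}^n\Big|(\mathbf A^lf)_i-(e^{l\tau\mathcal H_\theta}f)(x_i)\Big|^2\longrightarrow0. \tag{3}
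$$
*For an arbitrary bandwidth sequence and any $f$ that is not $\mu$-almost everywhere constant, equation (3) holds with $e^{l\varepsilon\mathcal H}$ in place of $e^{l\tau\mathcal H_\theta}$ if and only if $N\to\infty$.*

Every sequence $\theta_n$ has convergent subsequences, so the theorem lists all possible limits. It places no lower bound on $\varepsilon$. The density may be discontinuous and its support may be disconnected.

### Spectral limit in Euclidean space.

Theorem 2 averages over tokens and therefore does not determine the spectral gap. To study the gap, define the decay rates
$$
\hat\lambda_k=(1-\eta_k)/\varepsilon.
$$
For fixed $k$, the results below also hold for the rates $-\varepsilon^{-1}\log\eta_k$ used in ref. [1], which differ by a factor $1+O_{\mathbb P}(\varepsilon)$. Let $R_1\ge R_2\ge\cdots$ be the ordered token norms $|x_i|$.

**Theorem 3 (Euclidean spectrum).** *Let $\rho$ be a strictly positive Schwartz density on $\mathbb R^d$. Then $-\mathcal H$ has compact resolvent, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Put $C_*=1+256d/\alpha$. For every bandwidth sequence and every fixed $k\ge1$,*
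$$
(1-o_{\mathbb P}(1))\min\Big\{\lambda_k,\frac N{C_*R_1^p}\Big\}\le\hat\lambda_k\le(1+o_{\mathbb P}(1))\min\Big\{\lambda_k,\frac N{R_k^p}\Big\}. \tag{4}
$$
*Moreover, $\hat\lambda_k\to\lambda_k$ in probability for every $k$ if and only if*
$$
n\,\mu\{x:|x|^p>\delta N\}\longrightarrow0\qquad\text{for every }\delta>0. \tag{5}
$$
*Suppose that $p\ge2$ and that $\rho$ is a finite mixture of nondegenerate Gaussians. If $\sigma^2$ is the largest eigenvalue among their covariance matrices, then*
$$
\hat\lambda_k=(1+o_{\mathbb P}(1))\min\Big\{\lambda_k,\ \frac{n\varepsilon^{d/\alpha}}{(2\sigma^2\log n)^{(d+\alpha)/2}}\Big\}. \tag{6}
$$

The hypothesis on $\rho$ is that of ref. [1], and $p\ge2$ is automatic in the range $\alpha\ge1$ considered there. Taking $k=1$ shows that the spectral gap has order $\varepsilon\min\{1,N/R_1^p\}$ at every bandwidth.

### Scaling laws on closed manifolds.

We write $Y_n\asymp_{\mathbb P}y_n$ if $\lim_{C\to\infty}\liminf_n\mathbb P(C^{-1}\le Y_n/y_n\le C)=1$.

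**Theorem 4 (Exact order of the spectral error).** *Let $\mathcal M$ be closed and let $\rho$ lie between two positive constants. Then $-\mathcal H_\theta$ has compact resolvent. Denote its eigenvalues by $\lambda_k(\theta)$, with $\lambda_k=\lambda_k(1)$. For every bandwidth sequence and every fixed $k\ge1$,*
$$
\lambda_k(\theta_n)-\frac{1-\eta_k}{\tau}\longrightarrow0\quad\text{in probability}. \tag{7}
$$
*If $\rho$ is also smooth, $d\ge2$ and $1<\alpha<2$, then*
$$
\lambda_k(\theta_n)-\frac{1-\eta_k}{\tau}\asymp_{\mathbb P}\max\{h,n^{-1/d}\}^{2-\alpha},\qquad \lambda_k-\hat\lambda_k\asymp_{\mathbb P}h^{2-\alpha}+\frac1{1+N}. \tag{8}
$$
*Suppose in addition that $N\to\infty$ and that $\lambda_k$ is simple, with eigenfunction $u_k$ normalized in $L^2(c_0\rho\mu)$. Then*
$$
\lambda_k-\hat\lambda_k=(1+o_{\mathbb P}(1))\Big[b\,h^{2-\alpha}\!\int|\nabla u_k|^2\rho\,\mathrm d\mu+\frac{\lambda_k}N\int u_k^2\,\mathrm d\mu\Big], \tag{9}
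$$
*where $b=\frac1{2d}\int_{\mathbb R^d}|z|^2\big(|z|^{-p}-(1+|z|)^{-p}\big)\mathrm dz$.*

By equation (8), the best possible order of $\lambda_k-\hat\lambda_k$ is $n^{-(2-\alpha)/(d+2-\alpha)}$. It is attained exactly when $\varepsilon\asymp n^{-\alpha/(d+2-\alpha)}$.

## Mechanisms of finite-token FNA

Three effects distinguish the attention matrix from the integral operator. Each of them slows mixing.

### Attention of a token to itself.

The row sum $D_i$ has mean close to $1+c_0N\rho(x_i)$, where the first term is the diagonal score. Division by $1+N$ gives the weight $m_{\theta_n}$. The off-diagonal scores equal $h^p(h+r_{ij})^{-p}$, so at distances much larger than $h$ the bandwidth acts only as a common factor. A very small bandwidth therefore changes how long the walk waits at each token, while preserving its long-range connections. This is why a fractional limit persists when $N\to0$.

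### Remote tokens.

An isolated token at distance $R$ from the bulk gives total weight about $n(h/R)^p=\varepsilon N/R^p$ to the other tokens. It carries a localized mode with decay rate $N/R^p$. Equation (4) expresses the competition between these modes and the modes of $\mathcal H$. For Gaussian tokens with $1\ll N\ll(\log n)^{p/2}$, repeated attention follows $e^{t\mathcal H}$ on average, yet every $\hat\lambda_k$ tends to zero.

### Close pairs.

Pairs at distance less than $s$ contribute order $s^{2-\alpha}$ to the energy of a smooth function. The bandwidth removes a fixed share of this energy at $s=h$. At distances well below $n^{-1/d}$, the energy is carried by rare isolated pairs, and it can be removed by giving both members of each pair the same value. The larger of the two scales determines the first error in equation (8).

## Discussion

We have extended the generator theorem for FNA to finite token sequences and to closed manifolds, with necessary and sufficient conditions on the bandwidth. As in Theorem 2 of ref. [1], the tokens are held fixed while attention acts on functions of them. We do not treat the nonlinear motion of the tokens, or the Gaussian case $\alpha=2$, whose generator is classical [3]. The finite-token rates (8) and (9) are proved only on closed manifolds with $d\ge2$ and $1<\alpha<2$.

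Besides ref. [1], the closest work is that of Antil, Berry and Harlim [4]. They introduced the power-law diffusion map on compact manifolds, related it to fractional heat kernels, and observed numerically that it is robust to the bandwidth. Equation (7) is a rigorous form of that robustness for the matrix (1). By comparison, the spectral consistency theorems for local kernels in refs. [6, 7] assume at least $N\gg\log n$. Berry and Harlim [8] documented the poor behavior of fixed-bandwidth local kernels on unbounded data. Bruno et al. [5] determined the long-context regimes of softmax attention for a fixed query.

Several of our tools come from the theory of random media. Discrete jump energies and their spectra have been studied by variational convergence in refs. [9, 10], and ref. [6] applies this method to point clouds. The weighted Poincaré argument in Lemma 4 is of the kind used by J. Wang [13]. Localization at weakly connected sites is familiar from random conductance models [14]. The multiscale decomposition in Lemma 6 is adapted from Chen, Chen, Kumagai and Wang [11], who follow Armstrong, Kuusi and Mourrat [12]. Ref. [11] proves upper bounds on resolvent errors for independent conductances on $\mathbb Z^d$. In the present problem the positions are random and the row sums need not concentrate.

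## Methods

### Notation and standard estimates

Constants $c,C$ do not depend on $n$ or $h$, and "w.h.p." means with probability tending to one. All asymptotic claims can be checked along subsequences, so we assume $\theta_n\to\theta$. Put
$$
J_s=(s+r)^{-p},\qquad K_h=\varepsilon J_h=h^{-d}(1+r/h)^{-p},\qquad q_h(x)=\int K_h(x,y)\,\mathrm d\mu(y).
$$
Let $L_s$ and $\mathcal E^s$ denote $L$ and $\mathcal E$ with $J_s$ in place of $r^{-p}$. Let $\mu_n$ be the empirical measure, let $\mathcal E_n^s$ be $\mathcal E^s$ with $\mu_n$ in place of $\mu$, and set $\mathcal E_n=\mathcal E_n^h$. Define
$$
M_i=\frac{D_i}{1+N}=1-\theta_n+\frac{\theta_n}n\sum_{j\ne i}K_h(x_i,x_j),\qquad \nu_n=\frac1n\sum_iM_i\delta_{x_i}.
$$
We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(\nu_n)$, and omit the subscript for $L^2(m_\theta\mu)$. By equation (1), the matrix $G_n=(I-\mathbf A)/\tau$ satisfies
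$$
\langle v,G_nw\rangle_n=\mathcal E_n(v,w).
$$
Its eigenvalues are $\lambda_k^{(n)}=(1-\eta_k)/\tau$, so that $\hat\lambda_k=\theta_n\lambda_k^{(n)}$.

Set $G=-\mathcal H_\theta$. The form $\mathcal E$ is closed by Fatou's lemma, is finite on bounded Lipschitz functions, and decreases under truncation. Hence $(I+G)^{-1}$ and $e^{-tG}$ are contractions in $L^\infty$, and bounded functions are dense in the form domain. The kernel of $G$ consists of the constants.

We use nested partitions $\mathcal Q_j$ into cells of diameter at most $s_j$ and volume at least $cs_j^d$, where $s_j$ decreases geometrically. On $\mathbb R^d$ these are the dyadic cubes. On a closed manifold they are Christ's cubes [15], with $\mathcal Q_0=\{\mathcal M\}$. Let $v_Q$ be the $\mu_n$-average of $v$ over $Q$, taken to be zero if $Q$ contains no token. Let $\mathcal E_n(v;Q)$ be the part of the energy coming from $Q\times Q$. If $\operatorname{diam}Q\le s$ and $h\le s$, then
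$$
\mu_n(Q)\int_Q(v-v_Q)^2\mathrm d\mu_n=\frac12\iint_{Q\times Q}(v(x)-v(y))^2\,\mathrm d\mu_n\mathrm d\mu_n\le(2s)^p\,\mathcal E_n(v;Q). \tag{10}
$$

For $U=n^{-2}\sum_{i\ne j}H(x_i,x_j)$, Hoeffding's decomposition [16] gives
$$
\operatorname{Var}U\le\frac Cn\big(\|H_1\|_{L^2(\mu)}^2+\|H_2\|_{L^2(\mu)}^2\big)+\frac C{n^2}\|H\|_{L^2(\mu\otimes\mu)}^2, \tag{11}
$$
where $H_1,H_2$ are obtained by integrating out one variable. For a fixed integrable $H$, the law of large numbers $U\to\iint H\,\mathrm d\mu\,\mathrm d\mu$ holds [16]. Finally, a sum $S$ of independent $[0,1]$-valued variables satisfies Chernoff's bound
$$
\mathbb P(S\ge y)\le(e\,\mathbb ES/y)^y,\qquad y>0. \tag{12}
$$

### Small-bandwidth expansion

**Lemma 1.** *We have $q_h\le C$ and $q_h\to c_0\rho$ almost everywhere. If $\rho$ is Lipschitz and $f\in C_b^2$, then, uniformly on $\mathcal M$,*
$$
|q_h-c_0\rho|\le Ch^{\min(1,\alpha)},\qquad |L_hf-Lf|\le C\|f\|_{C^2}\,h^{\min(1,2-\alpha)},
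$$
*with an extra factor $\log(1/h)$ in both bounds when $\alpha=1$.*

*Proof.* Use normal coordinates $y=\exp_xz$ on a ball $|z|\le r_0$ of fixed radius. The complement contributes $O(h^\alpha)$ to $q_h$. On the ball, $K_h/c_0$ is a radially decreasing approximate identity, which gives the first assertion at Lebesgue points of $\rho$.

For Lipschitz $\rho$ we have $\mathrm d\mu(y)=(\rho(x)+O(|z|))\,\mathrm dz$, so
$$
|q_h-c_0\rho|\le Ch^\alpha\int_0^{r_0}s^d(h+s)^{-p}\mathrm ds+Ch^\alpha .
$$
The linear term of $f(x)-f(y)$ is odd in $z$. Thus $f(x)-f(y)$, weighted by the density of $\mu$, has integral $O(s^{d+1})$ over $|z|=s$. Since $0\le J_0-J_h\le r^{-p}\min\{1,ph/r\}$,
$$
|Lf-L_hf|\le C\|f\|_{C^2}\Big(\int_0^{r_0}s^{1-\alpha}\min\{1,h/s\}\,\mathrm ds+h\Big).
$$
Evaluating the two integrals proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the identity $(T_\varepsilon f-f)/\varepsilon=-L_hf/q_h$. ∎

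Letting $h\to0$ in $\mathcal E^h(f,u)=\int uL_hf\,\mathrm d\mu$, for bounded $u$ of finite energy, shows that the two definitions of $\mathcal H_\theta f$ agree whenever $Lf/m_\theta\in L^2(m_\theta\mu)$. This covers closed manifolds and the setting of ref. [1].

### Convergence of repeated attention

**Lemma 2.** *Let $\bar M(x)=\mathbb E[M_1\mid x_1=x]$.*

(a) *We have $\bar M\le(1+N)^{-1}+q_h\le C$ and $\bar M\to m_\theta$ almost everywhere. Also $\mathbb EM_1^2\le C$.*

(b) *For bounded measurable $g$, the integral $\int g\,\mathrm d\nu_n$ has mean $\int g\bar M\,\mathrm d\mu$ and variance at most $C\|g\|_\infty^2/n$.*

(c) *If $v$ is a random vector with $|v_i|\le C$ and $\|v\|_n\to0$ in probability, then $\mathbb E\int v^2\mathrm d\mu_n\to0$.*

*Proof.* We have $\bar M=1-\theta_n+\theta_n(1-1/n)q_h$. Since $K_h\le h^{-d}$,
$$
\operatorname{Var}(M_1\mid x_1)\le C\theta_n^2/N\le C.
$$
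This and Lemma 1 give (a). Equation (11) bounds the variance in (b) by $C\|g\|_\infty^2(1+\theta_n^2/N)/n$.

For (c), use $\int v^2\mathrm d\mu_n\le\delta^{-1}\|v\|_n^2+C\mu_n\{M\le\delta\}$. If $\theta<1$, then $M_i\ge1-\theta_n$ is bounded below. If $\theta=1$, the variance bound gives $M_1\to c_0\rho(x_1)>0$ in probability. In both cases $\limsup_n\mathbb P(M_1\le\delta)\to0$ as $\delta\to0$. ∎

**Lemma 3 (Resolvents).** *For bounded measurable $f$, $\|(I+G_n)^{-1}f-(I+G)^{-1}f\|_n\to0$ in probability.*

*Proof.* Assume $|f|\le1$. Then $v=(I+G_n)^{-1}f$ and $u=(I+G)^{-1}f$ are bounded by one. They minimize, respectively,
$$
\mathcal I_n(w)=\mathcal E_n(w)+\|w-f\|_n^2,\qquad \mathcal I(w)=\mathcal E(w)+\|w-f\|^2 .
$$
In particular, $\|u-v\|_n^2\le\mathcal I_n(u)-\mathcal I_n(v)$. Since $\mathcal E_n\le\mathcal E_n^0$, the law of large numbers and Lemma 2 give $\mathcal I_n(u)\le\mathcal I(u)+o_{\mathbb P}(1)$. It remains to show that $\mathcal I_n(v)\ge\mathcal I(u)-o_{\mathbb P}(1)$.

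Fix $\delta>0$, and define $\mathcal I_n^\delta$ and $\mathcal I^\delta$ using the bounded kernel $J_\delta$. Let $B$ be a finite union of cells. Let $\bar v$ equal $v_Q$ on each $Q\in\mathcal Q_j$ inside $B$, and zero outside $B$. By equation (10) and the Cauchy–Schwarz inequality, for large $n$,
$$
\|v-\bar v\|_{L^1(\mu_n)}\le C_B\,s_j^{\alpha/2}\mathcal E_n(v)^{1/2}+\mu_n(B^c).
$$
Here $\mathcal E_n(v)\le\mathcal I_n(0)=O_{\mathbb P}(1)$. The right side is therefore arbitrarily small in probability if $B$, and then $j$, are large. Once $h\le\delta$, we also have
$$
\mathcal I_n(v)\ge\mathcal I_n^\delta(v)\ge\mathcal I_n^\delta(\bar v)-C_\delta\big(1+\|M\|_{L^2(\mu_n)}\big)\|v-\bar v\|_{L^1(\mu_n)}^{1/2}.
$$
On these step functions, $\mathcal I_n^\delta$ is a quadratic polynomial in finitely many bounded variables. Its coefficients converge in probability to those of $\mathcal I^\delta$. Hence $\mathcal I_n(v)\ge\min\mathcal I^\delta-o_{\mathbb P}(1)$.

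As $\delta\downarrow0$, the minimizers of $\mathcal I^\delta$ have a weak limit point $u_*$ in $L^2(m_\theta\mu)$. Each $\mathcal I^{\delta'}$ is convex and lower semicontinuous, so monotonicity gives $\mathcal I^{\delta'}(u_*)\le\lim_\delta\min\mathcal I^\delta$. Letting $\delta'\downarrow0$ yields $\mathcal I(u)\le\mathcal I(u_*)\le\lim_\delta\min\mathcal I^\delta$. ∎

Since $(I+G_n)^{-1}$ contracts $\|\cdot\|_n$, induction extends Lemma 3 to polynomials in the resolvent. The Weierstrass theorem and Lemma 2 then give
$$
\langle f,\varphi(G_n)g\rangle_n\longrightarrow\langle f,\varphi(G)g\rangle\quad\text{in probability} \tag{13}
$$
for bounded $f,g$ and every continuous $\varphi$ on $[0,\infty]$. Thus the spectral measures of $f$ converge weakly in probability.

*Proof of Theorem 2.* By Lemma 2(c), it suffices to prove convergence in probability in $\|\cdot\|_n$ along any sequence $l_n$ with $t_n=l_n\tau\to t\in[0,\infty]$.

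Let $t<\infty$. Choose a polynomial $\varphi$ in $(1+z)^{-1}$ with $|\varphi(z)-e^{-tz}|\le\delta$ for $z\ge0$. The functions $(1-\tau z)^{l_n}$ converge locally uniformly to $e^{-tz}$ and are bounded by one on the spectrum of $G_n$. Tightness of the spectral measures gives
$$
\|\mathbf A^{l_n}f-\varphi(G_n)f\|_n\le\delta\|f\|+o_{\mathbb P}(1).
$$
Next, $\|\varphi(G_n)f-\varphi(G)f\|_n\to0$ in probability. Finally, the functions $\varphi(G)f-e^{-t_nG}f$ are deterministic and uniformly bounded. Lemma 2 bounds their norms $\|\cdot\|_n$ by $\delta\|f\|+o_{\mathbb P}(1)$. Letting $\delta\to0$ settles this case.

Let $t=\infty$. As $t'\to\infty$, $e^{-t'G}f$ converges to a constant $\bar f$. For fixed $t'$ and large $n$, contraction gives $\|\mathbf A^{l_n}f-\bar f\|_n\le\|\mathbf A^{\lfloor t'/\tau\rfloor}f-\bar f\|_n$. Applying the previous case and letting $t'\to\infty$ completes the proof of equation (3).

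If $N\to\infty$, then $\sup_{z\ge0}|e^{-\theta_nz}-e^{-z}|\to0$, so $\tau$ may be replaced by $\varepsilon$. Conversely, suppose that the version with $e^{l\varepsilon\mathcal H}$ holds along a subsequence with $\theta<1$. Taking $l=\lfloor t/\varepsilon\rfloor$ gives $e^{t\theta\mathcal H_\theta}f=e^{t\mathcal H}f$ for all $t$. Integration against $e^{-t}$ shows that one function $u$ equals both $(I-\theta\mathcal H_\theta)^{-1}f$ and $(I-\mathcal H)^{-1}f$. For bounded Lipschitz $w$, therefore,
$$
\theta\,\mathcal E(u,w)=\int(f-u)w\,m_\theta\,\mathrm d\mu,\qquad \mathcal E(u,w)=\int(f-u)w\,m_1\,\mathrm d\mu .
$$
Since $m_\theta-\theta m_1=1-\theta>0$, we obtain $u=f$. Then $\mathcal Hf=0$, and $f$ is constant. ∎

### Coarse-graining of attention modes

In this subsection, $\rho$ satisfies the first hypothesis of Theorem 3 or of Theorem 4. Set $\Gamma_n=C_*R_1^p/(1+N)$ on $\mathbb R^d$, and $\Gamma_n=0$ on a closed manifold. Write $\Gamma_n^\delta=\delta+(1+\delta)\Gamma_n$. On $\mathbb R^d$, $R_k\to\infty$ in probability, and $R_1\le n^\gamma$ w.h.p. for every $\gamma>0$.

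**Lemma 4.** *For each $\delta\in(0,1)$ there is a finite partition of $\mathcal M$, independent of $n$, with the following property. Let $\Pi_n$ be the orthogonal projection in $L^2(\nu_n)$ onto its step functions. Then w.h.p.*
$$
\|v-\Pi_nv\|_n^2\le\Gamma_n^\delta\,\mathcal E_n(v)\qquad\text{for all }v. \tag{14}
$$
*For a Gaussian mixture with $p\ge2$ and $N\le(\log n)^p$, this holds with $1$ in place of $C_*$.*

*Proof.* **Step 1: the row sums.** On $\mathbb R^d$, let $B=[-R,R)^d$ for an integer $R$, and set
$$
\beta_R=\sup_{|x|\ge R}|x|^p\sup_{|y|\ge|x|/2}\rho(y).
$$
Then $\beta_R\to0$ as $R\to\infty$. Splitting the integral for $q_h(x)$ at $|y|=|x|/2$ gives
$$
|x|^pq_h(x)\le c_0\beta_R+2^p\varepsilon\qquad(x\notin B). \tag{15}
$$
Let $\mathcal Q$ be a partition in our family with $s\asymp n^{-1/(8d)}$. We claim that w.h.p. there are weights $W_i\le C$ such that, for all $w$,
$$
\|w\|_n^2\le\int Ww^2\,\mathrm d\mu_n+o(1)\sum_{Q\in\mathcal Q}\mathcal E_n(w;Q), \tag{16}
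$$
and such that, on $\mathbb R^d$,
$$
W_i|x_i|^p\le C\beta_R+o(1)+\Gamma_n\qquad(x_i\notin B). \tag{17}
$$

Given $x_i$, the sum $D_i-1$ has mean at most $Nq_h(x_i)$. Apply equation (12) with $y=e^2Nq_h(x_i)+2\log n$ and take a union bound. W.h.p., for all $i$,
$$
M_i\le e^2q_h(x_i)+\frac{3\log n}{1+N}. \tag{18}
$$
Put $a=\alpha/(64d)$. If $N\ge n^{a/2}$, equations (15) and (18) prove the claim with $W=M$.

Suppose now that $N<n^{a/2}$, so that $h\le n^{-1/(2d)}$. Call $Q\in\mathcal Q$ *dense* if $\sup_Q\rho\ge n^{-a}$. On a closed manifold all cells are dense for large $n$. In both settings a dense cell satisfies
$$
\mu(Q)\ge cn^{-a}s^d\ge n^{-1/6};
$$
on $\mathbb R^d$ this uses the Lipschitz continuity of $\rho$. There are thus at most $n^{1/6}$ dense cells. Both $\mu_n(Q)$ and $\nu_n(Q)$ have variance at most $C/n$, and $\mathbb E\nu_n(Q)\ge\mu(Q)/(1+N)$. By Chebyshev's inequality, outside an event of probability $O(n^{-1/2+a})$, every dense cell satisfies
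$$
\mu_n(Q)\ge\tfrac12\mu(Q),\qquad \nu_n(Q)\le2\,\mathbb E\nu_n(Q)\le4\mu_n(Q)\sup_Q\bar M .
$$
Use $w^2\le2w_Q^2+2(w-w_Q)^2$, together with equations (10) and (18), to obtain
$$
\int_Qw^2\mathrm d\nu_n\le8\sup_Q\bar M\int_Qw^2\mathrm d\mu_n+Cs^\alpha n^a\log n\;\mathcal E_n(w;Q).
$$
The last coefficient tends to zero. We set $W=8\sup_Q\bar M$ on each dense cell.

Every remaining token has $\rho(x_i)<n^{-a}$. For such a token, Lemma 1 gives $Nq_h(x_i)\le CN(n^{-a}+h^{\alpha/2})\le Cn^{-a/2}$. Equation (12) with $y=4/a$ shows that w.h.p. all these tokens satisfy $D_i\le1+4/a=C_*$. We set $W_i=M_i$ for them. This proves equation (16). Equation (17) follows from equation (15), Lemma 2(a) and $C_*\ge8$.

**Step 2: the step function.** On $\mathbb R^d$, choose $\delta'>0$ with $(1-\delta')^{-2}\le1+\delta$, and a ball $B'$ with $\mu(B')>1-\delta'$. For large $R$, we have $B'\subset B$ and $J_h(x,y)\ge(1-\delta')|x|^{-p}$ on $B^c\times B'$. Keeping only these pairs in the energy, in both orders, and applying Jensen's inequality gives, w.h.p.,
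$$
\int_{B^c}|x|^{-p}(v-v_{B'})^2\,\mathrm d\mu_n\le(1+\delta)\,\mathcal E_n(v). \tag{19}
$$
Set $\bar v=v_{B'}$ outside $B$. On a closed manifold, simply take $B=\mathcal M$. Inside $B$, set $\bar v=v_Q$ on the cells of a fixed partition $\mathcal Q_j$. Since $\rho$ is bounded below on $B$, equation (10) gives, w.h.p.,
$$
\int_B(v-\bar v)^2\,\mathrm d\mu_n\le C_B\,s_j^\alpha\,\mathcal E_n(v). \tag{20}
$$
For large $n$, $\bar v$ is constant on each $Q\in\mathcal Q$, so $\mathcal E_n(v-\bar v;Q)=\mathcal E_n(v;Q)$. Apply equation (16) to $v-\bar v$, and use equations (17), (19) and (20). Choosing $R$ and then $j$ large proves equation (14).

**Step 3: Gaussian mixtures.** Here $|\nabla\log\rho(x)|\le C(1+|x|)$, and $R_k=(1+o_{\mathbb P}(1))\sigma\sqrt{2\log n}$ for fixed $k$. Write $\rho(x)=n^{-t(x)}$. The Gaussian upper bound on $\rho$ gives
$$
|x|^2\le(2\sigma^2+o(1))\max\{t(x),a\}\log n .
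$$
Tokens in dense cells have $t\le a+o(1)$, so w.h.p. they satisfy $8|x_i|^p\le R_1^p$. W.h.p. all tokens have $|x_i|\le\log n$. They also have $t(x_i)\le1+\delta/2$, since the expected number of exceptions in that ball is $O(n^{-\delta/2}\log^dn)$.

Condition on $x_i=x$, where $|x|\le\log n$ and $a\le t=t(x)\le1+\delta/2$. Tokens farther than $1/\log n$ from $x$ contribute at most $n(h\log n)^p=o(1)$ to $D_i$. The contribution $S_i$ of the other tokens $j\ne i$ has mean at most $CN\rho(x)$. For $y=(1+\delta)/t-1$, equation (12) gives
$$
\mathbb P(S_i\ge y\mid x_i=x)\le n^{-ty+o(1)}=n^{-1-\delta+o(1)}/\rho(x).
$$
Integrate against $\rho$ over the ball and sum over $i$. W.h.p. every token outside the dense cells then has $D_i\le(1+\delta)/t(x_i)+o(1)$. As $p\ge2$, these tokens satisfy $D_i|x_i|^p\le(1+\delta)^pR_1^p$ w.h.p. Equation (17) therefore holds with $(1+\delta)^p$ in place of $C_*$. Since $\delta$ is arbitrary, the last assertion follows. ∎

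The proofs of equations (19) and (20) also apply to $\mu$. They show that functions of bounded energy are uniformly approximated in $L^2(m_\theta\mu)$ by step functions on finite partitions. This holds for every $\theta$ on a closed manifold. On $\mathbb R^d$ it holds for $\theta=1$, because $|x|^p\rho(x)\to0$. In these cases $G$ has compact resolvent.

**Lemma 5.** *If $\mathcal M$ is closed or $\theta=1$, then for each $k\ge1$ and each small $\delta>0$, w.h.p.*
$$
\min\big\{\lambda_k(\theta)-\delta,\ (1-\delta)/\Gamma_n^\delta\big\}\le\lambda_k^{(n)}\le\lambda_k(\theta)+\delta .
$$
*If $\mathcal M=\mathbb R^d$ and $\theta<1$, then w.h.p. $\lambda_1^{(n)}\ge(1-\delta)/\Gamma_n^\delta$.*

*Proof.* For the upper bound, approximate the first $k+1$ eigenfunctions of $G$ by bounded functions in the form norm. On their span, $\mathcal E_n\le\mathcal E_n^0\to\mathcal E$ and $\|\cdot\|_n\to\|\cdot\|$. The min–max principle gives the bound.

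For the lower bound, put $\Lambda=\lambda_k(\theta)-\delta$. Choose a continuous $\varphi$ with values in $[0,1]$ that equals one on $[0,\Lambda]$ and vanishes on $[\lambda_k(\theta),\infty)$. Let $P_n$ project onto the first $k+1$ eigenvectors of $G_n$. Suppose that equation (14) holds and that $\lambda_k^{(n)}\le\min\{\Lambda,(1-\delta)/\Gamma_n^\delta\}$. Then
$$
P_n\Pi_nP_n\ge\delta P_n,\qquad \varphi(G_n)\ge P_n.
$$
The operators $P_n\Pi_nP_n$ and $\Pi_nP_n\Pi_n$ have the same nonzero eigenvalues. Hence $\Pi_n\varphi(G_n)\Pi_n$ has $k+1$ eigenvalues of size at least $\delta$. By equation (13), its eigenvalues converge in probability to those of the compression of $\varphi(G)$ to the step functions. That compression has rank at most $k$, so the supposed event has vanishing probability.

In the last case, $\Gamma_n\to\infty$ in probability. As the support of $\varphi$ shrinks to $\{0\}$, $\varphi(G)$ converges strongly to the projection onto constants. We can thus choose $\Lambda>0$ and $\varphi$ so that the second eigenvalue of the compression is less than $\delta$. The same argument then applies with $k=1$. ∎

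On a closed manifold, $\Gamma_n=0$, and $\lambda_k(\cdot)$ is continuous by the min–max principle. Lemma 5 therefore proves equation (7).

### Remote tokens and the Euclidean spectrum

*Proof of Theorem 3.* We have $\hat\lambda_k=\theta_n\lambda_k^{(n)}$ and $\theta_n/\Gamma_n=N/(C_*R_1^p)$. Letting $\delta\to0$ in Lemma 5 gives the lower bound in equation (4). It also gives $\hat\lambda_k\le\lambda_k+o_{\mathbb P}(1)$ if $\theta=1$. If $\theta<1$, then $N/R_k^p\to0$. For the upper bound it therefore remains to prove
$$
\hat\lambda_k\le(1+o_{\mathbb P}(1))\,N/R_k^p. \tag{21}
$$

We first show that the outermost tokens are well separated from all others. Let $\omega(x)=\sup_{|y|\ge|x|/2}\|\nabla^2\rho(y)\|$, which decays faster than any power of $|x|$. Bounding a second difference and using $\rho(x-z)\ge0$, we get
$$
\rho(x+z)\le2\rho(x)+\omega(x)|z|^2\qquad(|z|\le|x|/2). \tag{22}
$$
The same inequality holds for all $x,z$ with $\omega(0)$ in place of $\omega(x)$. Hence $\rho\ge\rho(x)/4$ on a ball of radius $c\rho(x)^{1/2}$ about $x$. Half of this ball lies in $\{|y|\ge|x|\}$, so
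$$
\rho(x)^{1+d/2}\le C\mu\{|y|\ge|x|\}. \tag{23}
$$

Since $\alpha<2$, we can fix $\gamma>0$ with $\gamma p<\frac2{d+2}-\frac\alpha p$. For fixed $T$, let
$$
E=\big\{x:\ |x|\le n^\gamma,\ \ n\mu\{|y|\ge|x|\}\le T\big\}.
$$
The expected number of tokens in $E$ is at most $T$, and $\inf_E|x|\to\infty$. The $k$ outermost tokens belong to $E$ with probability tending to one as $n\to\infty$ and then $T\to\infty$. By equation (23), $n^{\alpha/p}\rho(x)|x|^p\to0$ uniformly on $E$.

Put $s=n^{-1/p}$ and condition on $x_i=x\in E$. By equation (22), another token lies within distance $s$ of $x$ with probability at most
$$
C\big(n^{\alpha/p}\rho(x)+ns^{d+2}\big)=o(1).
$$
The same equation gives
$$
\int_{s<|z|\le|x|/2}|z|^{-p}\rho(x+z)\,\mathrm dz\le Cn^{\alpha/p}\rho(x)+C\omega(x)|x|^{2-\alpha}=o(|x|^{-p}).
$$
By Markov's inequality and a union bound, each of the $k$ outermost tokens satisfies
$$
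\frac1n\sum_{j\ne i,\ r_{ij}\le|x_i|/2}r_{ij}^{-p}=o_{\mathbb P}(|x_i|^{-p}). \tag{24}
$$
For any fixed $R$, the terms with $r_{ij}>|x_i|/2$ contribute at most $(|x_i|-R)^{-p}+2^p|x_i|^{-p}\mu_n\{|y|>R\}$. Since $C_{ij}\le\varepsilon Nn^{-1}r_{ij}^{-p}$, it follows that
$$
\sum_{j\ne i}C_{ij}\le(1+o_{\mathbb P}(1))\,\varepsilon N|x_i|^{-p}.
$$
Moreover, $\max_{j\ne i}C_{ij}=o_{\mathbb P}(\varepsilon N|x_i|^{-p})$. This follows from equation (24) when $r_{ij}\le|x_i|/2$, and from the factor $1/n$ otherwise.

Let $v$ be supported on the $k$ outermost tokens, and let $z\in\mathbb R$. The last two bounds and $D_i\ge1$ give
$$
\sum_{i<j}C_{ij}(v_i-v_j)^2\le(1+o_{\mathbb P}(1))\frac{\varepsilon N}{R_k^p}\sum_iv_i^2,\qquad \sum_iD_i(v_i+z)^2\ge\Big(1-\frac kn\Big)\sum_iv_i^2 .
$$
The vectors $v+z$ form a space of dimension $k+1$. The min–max principle proves equation (21), and hence equation (4).

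Condition (5) implies $R_1^p/N\to0$ in probability, so it is sufficient. If it fails for some $\delta$, choose $k$ with $\lambda_k>2/\delta$. Along a subsequence, the number of tokens with $|x_i|^p>\delta N$ is binomial with mean bounded below. It is thus at least $k$ with probability bounded below. On that event, equation (21) gives $\hat\lambda_k\le(1+o_{\mathbb P}(1))/\delta$, so $\hat\lambda_k$ does not converge to $\lambda_k$.

For Gaussian mixtures, equation (6) follows from equation (4) when $N>(\log n)^p$. When $N\le(\log n)^p$, it follows from the same proof with $C_*$ replaced by one, as Lemma 4 permits. ∎

### Eigenvalue errors on closed manifolds

Assume now that $\mathcal M$ is closed, $\rho$ is smooth and positive, $d\ge2$ and $1<\alpha<2$. Put $\ell=\max\{h,n^{-1/d}\}$. Let $u_0,u_1,\dots$ be eigenfunctions of $-\mathcal H_{\theta_n}$, orthonormal in $L^2(m_{\theta_n}\mu)$.

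**Regularity.** For each $j$, $u_j$ is bounded in $C^2$ uniformly in $n$. To see this, split $L=L'+L''$ using a smooth cutoff in $r$ that equals one near zero and is supported below the injectivity radius. In normal coordinates, $L'$ has jump kernel $|z|^{-p}$ times a smooth function that equals $\rho(x)$ at $z=0$. It is thus a classical elliptic pseudo-differential operator with principal symbol $\rho(x)|\xi|^\alpha/C_{d,\alpha}$. Elliptic regularity in Bessel potential spaces [17] gives
$$
\|u\|_{W^{t+\alpha,q}}\le C\big(\|L'u\|_{W^{t,q}}+\|u\|_{L^2}\big),\qquad 1<q<\infty .
$$
The jump kernel of $L''$ is Lipschitz, so $L''$ is bounded on $L^q$ and on $W^{1,q}$. In the sense of distributions, $L'u_j=\lambda_j(\theta_n)m_{\theta_n}u_j-L''u_j$. Repeated use of the estimate with $t=0$ and of Sobolev embedding bounds $u_j$ in $W^{1,q}$ for all finite $q$. Taking $t=1$ then bounds it in $W^{1+\alpha,q}$, which embeds in $C^2$ for $q>d/(\alpha-1)$.

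**Lemma 6 (Residual).** *Fix $j$, and write $u=u_j$ and $\lambda=\lambda_j(\theta_n)$. There is a random variable $Z$ such that, for all $w$,*
$$
|\mathcal E_n(u,w)-\lambda\langle u,w\rangle_n|\le Z\,\big(\mathcal E_n(w)+\|w\|_n^2\big)^{1/2}.
$$
*It satisfies $Z^2=O_{\mathbb P}(\ell^{2-\alpha})$, and $Z^2=o_{\mathbb P}(h^{2-\alpha})$ if $N\to\infty$.*

*Proof.* The form $\mathcal E_n-\mathcal E_n^\ell$ is nonnegative and bounded by $\mathcal E_n$. Its value at $u$ has mean at most $\mathcal E(u)-\mathcal E^\ell(u)\le C\ell^{2-\alpha}$, by Lemma 1. By the Cauchy–Schwarz inequality, it contributes $O_{\mathbb P}(\ell^{2-\alpha})$ to $Z^2$. It vanishes when $N\ge1$.

For the remaining part, define
$$
F(x,y)=J_\ell(x,y)(u(x)-u(y))-\lambda\theta_nu(x)K_h(x,y),
$$
$$
\xi_i=\frac1n\sum_{j\ne i}\Big(F(x_i,x_j)-\int F(x_i,y)\,\mathrm d\mu(y)\Big).
$$
Lemma 1 and the eigenvalue equation give $\int F(x,y)\,\mathrm d\mu(y)=\lambda(1-\theta_n)u(x)+O(\ell^{2-\alpha})$. Therefore
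$$
\mathcal E_n^\ell(u,w)-\lambda\langle u,w\rangle_n=\int\xi w\,\mathrm d\mu_n+O(\ell^{2-\alpha})\|w\|_{L^2(\mu_n)}. \tag{25}
$$
Equation (10) with $Q=\mathcal M$ controls $w-w_{\mathcal M}$, and
$$
\nu_n(\mathcal M)|w_{\mathcal M}|\le|\langle w,1\rangle_n|+\|M\|_{L^2(\mu_n)}\|w-w_{\mathcal M}\|_{L^2(\mu_n)}.
$$
Hence $\|w\|_{L^2(\mu_n)}^2\le O_{\mathbb P}(1)(\mathcal E_n(w)+\|w\|_n^2)$, and the last term of equation (25) contributes $O_{\mathbb P}(\ell^{4-2\alpha})$ to $Z^2$.

We next estimate the cell averages of $\xi$. Since $\theta_nh^{-d}\le\ell^{-d}$, we have $\theta_nK_h\le K_\ell$, and so $|F|\le C(\ell+r)^{1-p}$. For $q=1,2,4$, the integral of $|F|^q$ in either variable is at most $C\ell^{d+q(1-p)}$. Expanding the fourth moment of an independent sum and using $n\ell^d\ge1$ gives
$$
\mathbb E[\xi_i^4\mid x_i]\le C\zeta^4,\qquad \zeta^2=\frac{\ell^{2-2\alpha}}{n\ell^d}.
$$
For a cell $Q$, the integral $\int_Q\xi\,\mathrm d\mu_n$ is a centered statistic of the form in equation (11). One marginal of its kernel vanishes. By Schur's test, the other has squared norm at most $C\mu(Q)\ell^{2-2\alpha}$. The kernel itself has squared norm at most $C\mu(Q)\ell^{2-2\alpha-d}$. Thus
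$$
\mathbb E\Big(\int_Q\xi\,\mathrm d\mu_n\Big)^2\le C\mu(Q)\,\ell^{2-2\alpha}/n .
$$
Put $z=n\mu(Q)$. Conditionally on $x_i=x\in Q$, the event $\Omega=\{\mu_n(Q)<\mu(Q)/2\}$ has probability at most $e^{-z/8}$. The fourth-moment bound therefore gives
$$
\mathbb E\Big[1_\Omega\sum_{x_i\in Q}\xi_i^2\Big]\le Cze^{-z/16}\zeta^2.
$$
On $\Omega$ we use $\xi_Q^2\le(\xi^2)_Q\le\sum_{x_i\in Q}\xi_i^2$, and off $\Omega$ we use the lower bound on $\mu_n(Q)$. This yields
$$
\mathbb E\,\xi_Q^2\le\frac{C\ell^{2-2\alpha}}{n\mu(Q)},\qquad \mathbb E\,(\xi^2)_Q\le C\zeta^2. \tag{26}
$$

Let $j_*$ be the last level with $s_{j_*}\ge\ell$, and let $\hat Q$ denote the parent of $Q$. As in Proposition 2.3 of ref. [11], telescope the cell averages:
$$
\int\xi w\,\mathrm d\mu_n=\xi_{\mathcal M}w_{\mathcal M}+\sum_{j=1}^{j_*}\sum_{Q\in\mathcal Q_j}\mu_n(Q)\xi_Q(w_Q-w_{\hat Q})+\sum_{Q\in\mathcal Q_{j_*}}\int_Q\xi(w-w_Q)\,\mathrm d\mu_n .
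$$
Equation (10), applied to the parents, gives $\sum_{Q\in\mathcal Q_j}\mu_n(Q)^2(w_Q-w_{\hat Q})^2\le Cs_j^p\mathcal E_n(w)$. Applying it also at level $j_*$, we bound the last two terms by $C\mathcal E_n(w)^{1/2}$ times
$$
\sum_{j=1}^{j_*}\Big(s_j^p\sum_{Q\in\mathcal Q_j}\xi_Q^2\Big)^{1/2}+\Big(\ell^p\sum_{Q\in\mathcal Q_{j_*}}(\xi^2)_Q\Big)^{1/2}.
$$
By equation (26) and $d>\alpha$, this random variable has mean at most
$$
C\sum_{j\le j_*}\big(s_j^{\alpha-d}\ell^{2-2\alpha}/n\big)^{1/2}+C\ell^{\alpha/2}\zeta\le C\ell^{\alpha/2}\zeta.
$$
The same bound holds for $\mathbb E|\xi_{\mathcal M}|$. So $\int\xi w\,\mathrm d\mu_n$ contributes $O_{\mathbb P}(\ell^{2-\alpha}/(n\ell^d))$ to $Z^2$. Adding the three contributions proves both assertions. ∎

*Proof of Theorem 4.* Equation (7) was proved after Lemma 5. We prove equations (8) and (9) in four steps.

**Step 1: sampled eigenfunctions.** Let $\mathcal E^{>s}$ and $\mathcal E_n^{>s}$ be the forms with kernel $r^{-p}1_{r>s}$, and put $\mathcal D(u)=\int|\nabla u|^2\rho\,\mathrm d\mu$. For $u$ bounded in $C^2$, normal coordinates give
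$$
(u(x)-u(y))^2\,\mathrm d\mu(y)=\big((\nabla u(x)\cdot z)^2\rho(x)+O(|z|^3)\big)\,\mathrm dz.
$$
Integration yields $\mathcal E^s(u)=\mathcal E(u)-bs^{2-\alpha}\mathcal D(u)+O(s)$. The same formula holds for $\mathcal E^{>s}$ with another constant $b'>0$.

If $s\asymp\ell$, both empirical energies have kernels with bounded marginals and with supremum at most $Cs^{-d}=O(n)$. By equation (11), their variances are $O(1/n)$. Since $n^{-1/2}\le\ell$,
$$
\begin{aligned}
\mathcal E_n^s(u)&=\mathcal E(u)-bs^{2-\alpha}\mathcal D(u)+O_{\mathbb P}(\ell),\\
\mathcal E_n^{>s}(u)&=\mathcal E(u)-b's^{2-\alpha}\mathcal D(u)+O_{\mathbb P}(\ell).
\end{aligned} \tag{27}
$$
Lemmas 1 and 2, and the first paragraph of the proof of Lemma 6, also give
$$
\|u\|_n^2=\int u^2m_{\theta_n}\mathrm d\mu+O_{\mathbb P}(\ell),\qquad \mathcal E_n(u)=\mathcal E(u)+O_{\mathbb P}(\ell^{2-\alpha}). \tag{28}
$$
By polarization, these estimates are uniform on the unit sphere of $V_j=\operatorname{span}(u_0,\dots,u_j)$ for each fixed $j$.

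**Step 2: upper bound on the error.** Choose $k'>k$ with $\lambda_{k'+1}(\theta)>\lambda_{k'}(\theta)\ge2\lambda_k(\theta)+2$. Let $\tilde\lambda_0\le\dots\le\tilde\lambda_{k'}$ be the eigenvalues of $\mathcal E_n$ restricted to $V_{k'}\subset L^2(\nu_n)$. By equation (28), $\tilde\lambda_j=\lambda_j(\theta_n)+O_{\mathbb P}(\ell^{2-\alpha})$.

Let $u\in V_{k'}$, and let $w$ be orthogonal to $V_{k'}$ in $L^2(\nu_n)$. Taking for $Z$ the largest of the variables in Lemma 6 with $j\le k'$, we have w.h.p.
$$
|\mathcal E_n(u,w)|\le CZ\|u\|_n\big(\mathcal E_n(w)+\|w\|_n^2\big)^{1/2}.
$$
W.h.p. all such $w$ satisfy $\mathcal E_n(w)\ge\lambda_{k'}(\theta)\|w\|_n^2$. Otherwise the test space $V_{k'}\oplus\mathbb Rw$ would give $\lambda_{k'+1}^{(n)}\le\lambda_{k'}(\theta)+o_{\mathbb P}(1)$, contrary to equation (7). Young's inequality now gives
$$
\mathcal E_n(u+w)\ge\mathcal E_n(u)-CZ^2\|u\|_n^2+\big(\lambda_k(\theta)+\tfrac12\big)\|w\|_n^2.
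$$
By the min–max principle, w.h.p.
$$
\tilde\lambda_k-CZ^2\le\lambda_k^{(n)}\le\tilde\lambda_k. \tag{29}
$$
Hence $\lambda_k^{(n)}=\lambda_k(\theta_n)+O_{\mathbb P}(\ell^{2-\alpha})$.

**Step 3: lower bound on the error.** On $V_k$, the Poincaré inequality of $\mathcal M$ gives $\mathcal D(u)\ge c\,\mathcal E(u)$. After passing to a subsequence, either $N$ is bounded below or $N\to0$. In the first case $h\asymp\ell$. Equations (27) and (28), with test space $V_k$, then give
$$
\lambda_k^{(n)}\le(1-ch^{2-\alpha})\lambda_k(\theta_n)+O_{\mathbb P}(\ell).
$$
This suffices because $\ell=o(\ell^{2-\alpha})$.

Suppose that $N\to0$. Fix a small $\delta>0$ and put $s=\delta n^{-1/d}$. Call a pair $i<j$ *isolated* if $r_{ij}\le s$ and no third token lies within distance $s$ of either member. Isolated pairs are disjoint. For $u\in V_k$, define $\tilde u$ by replacing $u(x_i)$ with $u(x_j)$ in each isolated pair. The map $u\mapsto\tilde u$ is linear, and $\max_i|\tilde u_i-u(x_i)|\le Cs$ for $u$ of unit norm.

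Isolated pairs carry no energy for $\tilde u$. The other pairs with $r_{ij}\le s$ are unchanged. If $r_{ij}>s$, the squared difference changes by at most $Csr_{ij}$, and it changes only if a third token is within distance $s$. Consequently $\mathcal E_n(\tilde u)\le\mathcal E_n^{>s}(u)+CY$, where
$$
Y=\frac1{n^2}\sum_{i\ne j}\min\{r_{ij},s\}\,r_{ij}^{1-p}\;1\{\text{a third token is within }s\text{ of }x_i\text{ or }x_j\}.
$$
Given $x_i$ and $x_j$, the event in the indicator has probability at most $Cns^d=C\delta^d$. Thus $\mathbb EY\le C\delta^ds^{2-\alpha}$, with $C$ independent of $\delta$. Using the vectors $\tilde u$ as a test space gives
$$
\lambda_k^{(n)}\le\lambda_k(\theta_n)-cs^{2-\alpha}+CY+O_{\mathbb P}(\ell).
$$
By Markov's inequality, $\lambda_k(\theta_n)-\lambda_k^{(n)}\ge\frac c2(\delta\ell)^{2-\alpha}$ with probability at least $1-C\delta^d-o(1)$. As $\delta$ is arbitrary, the first relation in equation (8) follows.

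**Step 4: return to the time step $\varepsilon$.** Write
$$
\lambda_k-\hat\lambda_k=\big[\lambda_k-\theta_n\lambda_k(\theta_n)\big]+\theta_n\big[\lambda_k(\theta_n)-\lambda_k^{(n)}\big].
$$
The number $\theta_n\lambda_k(\theta_n)$ is the $k$th eigenvalue of $\mathcal E$ relative to the measure $(c_0\rho+1/N)\mu$. By the min–max principle, it lies between $\lambda_k/(1+C/N)$ and $\lambda_k/(1+c/N)$. The first bracket is therefore positive and of order $1/(1+N)$. The second term has order $h^{2-\alpha}$ when $N\ge1$, and is negligible when $N<1$. This proves the second relation in equation (8).

Finally, let $N\to\infty$ and let $\lambda_k$ be simple. By the uniform $C^2$ bound, the $k$th eigenfunction of $-\mathcal H_{\theta_n}$ converges in $C^1$, up to sign, to that of $-\mathcal H$. First-order perturbation of the measure shows that the first bracket equals $(1+o(1))\lambda_kN^{-1}\int u_k^2\,\mathrm d\mu$. First-order perturbation of the finite matrices in equations (27) and (28) gives
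$$
\tilde\lambda_k=\lambda_k(\theta_n)-bh^{2-\alpha}\mathcal D(u_k)+o_{\mathbb P}(h^{2-\alpha}).
$$
By equation (29) and Lemma 6, the same expansion holds for $\lambda_k^{(n)}$. This proves equation (9). ∎
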